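# Conditionally Tight Memory Bounds for Minimizing Half-Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the memory needed to minimize a half-product, and to schedule a single machine with controllable processing times that can be compressed to zero. A fully polynomial time approximation scheme (FPTAS) can work with $\varepsilon^{-1/2}$ bits, up to a factor polynomial in the input length. We prove that the exponent $1/2$ cannot be lowered unless reachability among $2^s$ binary states, given by rewriting rules, is decidable in time $2^{O(s)}$ with $2^{(1-\delta)s}$ bits for some $\delta>0$, up to polynomial factors. Under the same proviso, the exact dynamic programs for the half-product have the best possible memory exponent. Under the Strong Exponential Time Hypothesis, we also show that their $O(nA)$ running time cannot be lowered to $O(n^{1/2-\delta}A+n^{O(1)})$.

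## 1. Problems HP, PHP, TWC₀ and REACH

Let $x=(x_1,\dots,x_n)$ be a 0-1 vector, and let all coefficients be non-negative integers. Problems HP (*half-product*) [2] and PHP (*positive half-product*) [10] are, respectively,

$$HP(x)=\sum_{i<j}a_ib_jx_ix_j-\sum_j h_jx_j\to\min,$$

$$F(x)=\sum_{i<j}a_ib_jx_ix_j+\sum_j h_j(1-x_j)+\sum_j g_jx_j+D\to\min.$$

The sign of $g_j$ is the one used in Lemma 1 and Theorem 3 of [10]. Set $A=\sum a_j$ and $B=\sum b_j$. Denote by $N$ the binary length of the input, including the accuracy $\varepsilon\in(0,1]$ when there is one. All algorithms are deterministic, and memory is measured in bits.

In problem TWC₀, job $j$ receives a processing time $p_j\in[0,u_j]$, and the jobs are sequenced on one machine to minimize $\sum w_jC_j+\sum v_j(u_j-p_j)$. Here $C_j$ is the completion time and $u_j,v_j,w_j$ are positive integers. If $u_1/w_1\le\dots\le u_n/w_n$, then by [10] the optimal value is the minimum of the positive half-product

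$$TWC_0(x)=\sum_{i<j}u_iw_jx_ix_j+\sum_j u_jv_j(1-x_j)+\sum_j u_jw_jx_j. \tag{1}$$

Janiak, Kovalyov, Kubiak and Werner [10] give a FPTAS for PHP with running time $O(n^2\log A/\varepsilon)$. They also give exact algorithms for HP with running times $O(nA)$ and $O(nB)$. Schemes with running time $O(n^2/\varepsilon)$ were later found for HP by Erel and Ghosh [9] and for convex PHP by Kellerer and Strusevich [11].

All these algorithms store tables, of size $1/\varepsilon$, $A$ or $B$ up to polynomial factors. For SUBSET SUM and KNAPSACK such tables are unnecessary: Lokshtanov and Nederlof [12] solve both in pseudo-polynomial time with polynomial memory. We show that a half-product can use almost its entire table to carry out an arbitrary search of the following kind.

**Problem REACH.** We are given $\alpha,\omega\in\{0,1\}^s$, $s\ge2$, and $m$ rules. A rule names a set of positions and two patterns on these positions. It applies to any vector showing the first pattern and replaces that pattern by the second. Can $\omega$ be obtained from $\alpha$? In problem REACH$_T$, at most $T$ applications are allowed.

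The rules can describe, for example, the steps of a nondeterministic machine with bounded memory. Breadth-first search solves REACH with about $2^s$ bits. The algorithm of Barnes, Buss, Ruzzo and Schieber [3] reduces this to $2^{s-\Theta(\sqrt s)}$ within time $2^{O(s)}$. We know of no algorithm that refutes the following statement.

**Hypothesis R.** There is no $\delta>0$ such that REACH can be solved in time $(2^sm)^{O(1)}$ with memory $2^{(1-\delta)s}m^{O(1)}$.

Under Hypothesis R, we show that the best memory exponent is exactly $1/2$ in $1/\varepsilon$ for a FPTAS for PHP or TWC₀. It is exactly 1 in $A+B$ for a pseudo-polynomial algorithm for HP. The underlying reduction (Theorem 2) is unconditional. Its main ingredient reads $s$ bits stored in a single number of size $2^{s+o(s)}$ without making a copy of that number.

The closest lower bounds known to us concern time and assume the Strong Exponential Time Hypothesis (SETH). The bound of Abboud, Bringmann, Hermelin and Shabtay [1] for SUBSET SUM excludes time $A^{1-\delta}N^{O(1)}$ for HP. Recent lower and upper bounds for weighted completion time on parallel machines appear in [5] and [6]. The bound of [1] leaves room for time almost linear in $n+A$, which Bringmann [4] attains for SUBSET SUM using randomization. Section 6 excludes such a running time for HP.

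## 2. A FPTAS for problem PHP with memory exponent 1/2

This section supplies the upper bound. It combines the recursion of [10] with the classical fact that a convex curve is approximated within $\varepsilon$ by $O(\varepsilon^{-1/2})$ tangents, see Rote [15].

For a partial solution $x=(x_1,\dots,x_k)$, set $a(x)=\sum_{j\le k}a_jx_j$. Let $f(x)$ be the sum of the terms of $F$ that involve no later variable. For a fixed completion $x'$, Lemma 1 of [10] gives

$$F(x,x')=f(x)+\lambda a(x)+\text{const},\qquad \lambda=\sum_{j>k}b_jx'_j,\quad \text{const}\ge0. \tag{2}$$

**Algorithm $M_\varepsilon$**

Step 1. **(Buckets)** Set $\eta=1/\lceil\sqrt{2n/\varepsilon}\,\rceil$. Split the non-negative integers into buckets $[t_i,t_{i+1})$, where $t_0=0$ and $t_{i+1}=\lfloor(1+\eta)t_i\rfloor+1$. Let $X_0$ consist of the empty vector.

Step 2. **(Trimming)** For $k=1,\dots,n$, set $Y_k=X_{k-1}\times\{0,1\}$. For an integer $\lambda\in[0,B]$, let $x^\lambda$ be the lexicographically first minimizer of $f(x)+\lambda a(x)$ over $Y_k$. Put $\lambda$ and $\mu$ in one class if they share a bucket and $a(x^\lambda)$, $a(x^\mu)$ also share a bucket. Let $X_k$ consist of the vectors $x^\mu$, where $\mu$ is the smallest element of a class.

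Step 3. **(Output)** Return the best vector of $X_n$.

**Theorem 1** Algorithm $M_\varepsilon$ is a FPTAS for PHP that uses memory $N^{O(1)}\varepsilon^{-1/2}$.

Proof. The value $a(x^\lambda)$ does not increase with $\lambda$. Hence the classes are intervals, there are $O(\eta^{-1}\log(A+B+2))$ of them, and their ends can be found by bisection. This gives the time and memory bounds.

Let $\mu$ represent the class of $\lambda$. Since $x^\mu$ is optimal for $\mu$,

$$f(x^\mu)+\lambda a(x^\mu)-f(x^\lambda)-\lambda a(x^\lambda)\le(\lambda-\mu)\big(a(x^\mu)-a(x^\lambda)\big)\le\eta^2\lambda a(x^\lambda).$$

Apply (2) with the completion taken from an optimal solution. Each trimming loses a factor of at most $1+\eta^2$, and $(1+\eta^2)^n\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

## 3. Counter programs

A *counter program* acts on a state from a finite set and an integer counter $\lambda$. It is a fixed sequence of instructions of two kinds.

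- A *payment* adds $\lambda^2$ to the cost.
- A *move* is a set of transitions $(p,q,d,r)$ with integers $d$ and $r\ge0$. In state $p$, one chooses such a transition, passes to state $q$, adds $d$ to $\lambda$ and subtracts the *reward* $r$ from the cost.

A *run* is an execution of the whole program that starts in state 0 with $\lambda=0$ and ends in state 0. Moves cannot inspect the counter, so we must read it through the costs.

Set

$$k=\lceil\sqrt s\,\rceil,\qquad M=2^k,\qquad R=kM,\qquad \sigma_i=(16R)^{k-i},\quad i=0,\dots,k.$$

Pad $\xi\in\{0,1\}^s$ with zeros and cut it into $k$ digits $\xi_1,\dots,\xi_k\in\{0,\dots,M-1\}$. Its *code* is $\sum_i\xi_i\sigma_i$. For non-empty sets $E_1,\dots,E_k\subseteq\{0,\dots,M-1\}$, define

$$\mathcal H_0=\{0\},\qquad \mathcal H_i=\{H+t\sigma_i: H\in\mathcal H_{i-1},\ t\in E_i\}.$$

All elements of $\mathcal H_i$ are multiples of $\sigma_i$. The code of $\xi$ lies in $\mathcal H_k$ if and only if $\xi_i\in E_i$ for every $i$.

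We test this membership by procedures $P_0,\dots,P_k$ whose state is a register $\rho\in\{0,\dots,R\}$. Transitions that would leave this range are omitted. The register holds only the sum of the digits guessed at different depths. This device is adapted from the parametric shortest path examples of Carstensen [8] and Mulmuley and Shah [13], and restoring a borrowed register is the idea of catalytic computation [7]. What we need in addition is that all correct guesses have exactly the same cost.

Procedure $P_0$ is a single payment. For $i\ge1$, let CALL$(\pm)$ mean: add $\pm2\rho\sigma_i$ to $\lambda$, execute $P_{i-1}$, and subtract $\pm2\rho\sigma_i$ from $\lambda$. The current value of $\rho$ is used each time.

**Procedure $P_i$**

Step 1. **(Guess)** Execute CALL$(+)$. Increase $\rho$ by some $t\in E_i$. Execute CALL$(-)$.

Step 2. **(Restoration)** Execute CALL$(-)$. Decrease $\rho$ by some $t'\in E_i$. Execute CALL$(+)$.

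In both steps, changing the register from $\rho$ to $\rho'$ earns the reward $2\cdot4^{i-1}\sigma_i^2(\rho+\rho')^2$.

Call an execution of $P_i$ from $(\rho,\lambda)$ *regular with value* $H\in\mathcal H_i$ if it ends at $(\rho,\lambda)$ and costs $4^i(\lambda-H)^2$.

**Lemma 1** For every integer $\lambda$, the following hold.

(a) Every execution of $P_i$ is regular or costs at least $4^{i-1}\sigma_i^2$.

(b) If $\rho\le R-iM$, then every $H\in\mathcal H_i$ is the value of some regular execution.

Proof. The only execution of $P_0$ is regular with value 0. Let $i\ge1$, and write $c=4^{i-1}$ and $\sigma=\sigma_i$. By induction, the four inner executions have non-negative costs. The two rewards total at most $16cR^2\sigma^2$.

If an inner execution is not regular, it costs at least $c\sigma_{i-1}^2/4=64cR^2\sigma^2$, and (a) follows.

Suppose all four are regular. Then each starts with a counter within $2R\sigma$ of $\lambda$. If two have different values, these differ by at least $16R\sigma$. Those two executions together cost at least $c(12R\sigma)^2/2=72cR^2\sigma^2$, and (a) follows again.

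Finally, suppose all four have the same value $H$, and set $u=\lambda-H$. We use the identity

$$(u+2\rho\sigma)^2+(u-2\rho'\sigma)^2-2\sigma^2(\rho+\rho')^2=2\big(u-(\rho'-\rho)\sigma\big)^2.$$

Applied to each step, it shows that the total cost is

$$2c\big[(u-t\sigma)^2+(u-t'\sigma)^2\big].$$

If $t\ne t'$, this is at least $c\sigma^2$. If $t=t'$, the execution is regular with value $H+t\sigma$. This proves (a).

For (b), choose $t=t'$ and four inner executions with a common value. They exist by induction because $\rho+t\le R-(i-1)M$. ∎

Given a list of rules numbered $0,1,\dots$, we define a *stage*. Its states are the pairs $(\ell,\rho)$, numbered $\ell(R+1)+\rho$. It has three parts.

1. From state 0, choose a rule $\ell$ and pass to $(\ell,0)$.
2. Execute $P_k$, where $E_i$ is the set of values of digit $i$ that agree with the first pattern of rule $\ell$.
3. Pass from $(\ell,0)$ to state 0, adding to $\lambda$ the constant by which the rule changes the code.

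The procedures for different rules have the same sequence of instruction types, so a stage is a counter program. By Lemma 1, a stage never has negative cost. If it starts with the code of $\xi$, it can have cost zero with rule $\ell$ exactly when that rule applies to $\xi$. In that case it ends with the code of the resulting vector.

Call a program a *$(Q,W)$-program*, where $Q\ge2$, if it satisfies the following conditions:

- It consists of $L\le Q$ non-empty moves, each followed by one payment.
- Its states lie in $\{0,\dots,Q-1\}$, and each move has at most $Q$ transitions.
- Every transition has $|d|\le W$ and $r\le W^2$.

**Lemma 2** An instance of REACH$_T$ can be transformed into a $(Q,W)$-program with

$$Q=(mT)^{O(1)}2^{O(\sqrt s)},\qquad W=2^{s+O(\sqrt s\log s)}.$$

All runs have non-negative cost, and a run of cost zero exists if and only if the answer is yes. The transformation takes time $Q^{O(1)}$.

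Proof. Add the empty rule to the list. The program adds the code of $\alpha$ to the counter, executes $T$ stages, subtracts the code of $\omega$ and makes a payment. The claims about cost follow from the properties of a stage.

There are $4^kT+1$ payments. Compose the consecutive moves preceding each payment into one move. At most one of the composed moves offers a choice, of a digit or of a rule, which gives the bound on $Q$. Each resulting transition has $|d|\le(2k+1)\sigma_0$ and $r\le4^k\sigma_0^2$. Thus $W=4^k\sigma_0=(64k)^k2^{k^2}$ suffices. ∎

## 4. From counter programs to half-products

The next lemma loses a polynomial factor in $Q$ but keeps $A$ and $B$ linear in $W$.

**Lemma 3** Given a $(Q,W)$-program, set $K=16Q^4$. In polynomial time one can construct a function $G(x)=HP(x)+D_0$, with $D_0\ge0$ and $n\le2Q^2$, that has the following properties.

(a) Every run is represented by some $x$, and $G(x)$ is then $K$ times its cost. If $x$ represents no run, then $G(x)\ge K$.

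(b) All $a_j,b_j$ are positive and $a_j/b_j$ is non-decreasing. Moreover, $A,B\le WQ^{O(1)}$ and $0\le h_j\le W^2Q^{O(1)}$.

Proof. Set $Z=4QW$. For each move $i=1,\dots,L$ in turn, introduce $Q-1$ auxiliary variables, followed by a variable $x_e$ for each transition $e=(p_e,q_e,d_e,r_e)$ of the move. Let $y_i$ be the number of these auxiliary variables that equal 0. Define $S_0=0$ and

$$S_i'=S_{i-1}-ZKy_i,$$

$$S_i=S_i'-ZKQ+\sum_{e\text{ in move }i}x_e\big(ZK(Q+p_e)+Z(q_e-p_e)+d_e\big),$$

$$G(x)=\sum_{i=1}^L\big[(K-1)S_{i-1}^2+S_i'^2\big]+KS_L^2-\sum_e x_e\big(K(K-1)Z^2p_e^2+Kr_e\big).$$

*Property (a).* Set

$$\beta_i=\sum_{e\text{ in move }i}x_e(Q+p_e)-Q-y_i.$$

Since $0\le y_i<Q$, we have $\beta_i=0$ if and only if exactly one transition $e$ of move $i$ is selected and $p_e=y_i$.

Suppose some $\beta_i$ is non-zero, and take the first such $i$. Then

$$|S_i|\ge ZK-Q^2(ZQ+W)\ge ZK/2.$$

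The term with $S_i^2$ contributes at least $3Q^4Z^2K^2$ to $G$. The subtracted sum is at most $2Q^4Z^2K^2$. Hence $G(x)\ge K$.

Now suppose all $\beta_i$ vanish. Let $(p_i,q_i,d_i,r_i)$ be the transition selected in move $i$. Set $p_{L+1}=0$ and, for $i=0,\dots,L$,

$$\lambda_i=\sum_{j\le i}d_j,\qquad \mu_i=\sum_{j\le i}(q_j-p_j)-p_{i+1}.$$

The identity $(K-1)S^2+(S-ZKp)^2=K(S-Zp)^2+K(K-1)Z^2p^2$ gives

$$G(x)=K\Big[\sum_{i=0}^L(Z\mu_i+\lambda_i)^2-\sum_{i=1}^Lr_i\Big].$$

We have $\mu_0=-p_1$ and $\mu_i-\mu_{i-1}=q_i-p_{i+1}$. Thus all $\mu_i$ vanish exactly when the selected transitions form a run. We then say that $x$ *represents* the run, and the bracket is its cost. Otherwise one square is at least $(Z-QW)^2=9Q^2W^2$, while $\sum r_i\le QW^2$. Hence $G(x)\ge K$.

*Property (b).* Let $a_j$ be the coefficient of $x_j$ in $S_L$, so that $0<a_j\le2QZK$. For $i\ge1$, each of $S_i'$ and $S_i$ has the form

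$$U_t=\sum_{j\le t}a_jx_j-\theta_t.$$

Call these positions $t$ *checkpoints*. Here $\theta_t\le2Q^2ZK$, and $a_j\le2\theta_t$ whenever $j\le t$. We can write

$$G(x)=\sum_t c_tU_t^2-\sum_j\pi_jx_j,$$

where $t$ ranges over the checkpoints, $1\le c_t\le K$ and $0\le\pi_j\le W^2Q^{O(1)}$. Expanding the squares yields $G=HP+D_0$ with

$$b_j=2a_j\sum_{t\ge j}c_t,\qquad h_j=\pi_j+a_j\sum_{t\ge j}c_t(2\theta_t-a_j),\qquad D_0=\sum_tc_t\theta_t^2.$$

Since $n$ is a checkpoint, (b) follows. ∎

## 5. Memory lower bounds for problems HP and TWC₀

**Theorem 2** Let $\gamma\ge0$. Suppose that at least one of the following holds.

(i) Problem TWC₀ has a FPTAS with memory $N^{O(1)}\varepsilon^{-\gamma/2}$.

(ii) Problem HP can be solved in time $(N+A+B)^{O(1)}$ with memory $N^{O(1)}(A+B)^\gamma$.

Then REACH$_T$ can be solved in time $(2^smT)^{O(1)}$ with memory $2^{\gamma s+O(\sqrt s\log s)}(mT)^{O(1)}$.

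Proof. Lemmas 2 and 3 give a function $G$ whose minimum is 0 if the answer is yes and at least $K$ otherwise. Its description has length $Q^{O(1)}\log W$. Under (ii), we minimize it with memory $W^\gamma(Q\log W)^{O(1)}$, as required.

Under (i), set $\Lambda=2A$ and define jobs by

$$u_j=a_j,\qquad w_j=\Lambda b_j,\qquad v_j=w_j+\lceil\Lambda h_j/a_j\rceil.$$

The ratios $u_j/w_j$ are non-decreasing. Set $V=\sum u_jv_j$ and $\Theta=V-\Lambda D_0\le V$. By (1),

$$\Theta+\Lambda G(x)-A<TWC_0(x)\le\Theta+\Lambda G(x).$$

The optimal value is therefore at most $\Theta$ if the answer is yes, and greater than $\Theta+A$ otherwise. An $\varepsilon$-approximate schedule with $\varepsilon=A/V$ distinguishes these cases. Finally,

$$1/\varepsilon\le2AB+2\sum_jh_j+1\le W^2Q^{O(1)},$$

so the memory is again $W^\gamma(Q\log W)^{O(1)}$. In both cases the time is polynomial in $Q$ and $W$. ∎

**Theorem 3** Under Hypothesis R, neither (i) nor (ii) holds with $\gamma<1$.

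Proof. We remove the bound on the path length by the sparse breadth-first search of [3]. Let *level* $i$ be the set of vectors at distance exactly $i$ from $\alpha$, and fix $T\ge2$. For some $j\in\{0,\dots,T-1\}$, the levels $j,j+T,j+2T,\dots$ contain at most $2^s/T$ vectors in total. Try each $j$, store $\alpha$ and these levels, and abandon the attempt if the levels exceed that size.

Level $j$ is found by testing every vector with Theorem 2. Each subsequent level consists of the vectors at distance exactly $T$ from the set already stored, so it is found in the same way. When an empty level appears, $\omega$ is reachable if and only if it is within $T$ steps of a stored vector.

For a constant $\kappa\ge1$, the memory used is

$$O(s2^s/T)+2^{\gamma s+o(s)}(mT)^\kappa.$$

If $\gamma<1$, take $T=2^{\lceil(1-\gamma)s/(2\kappa)\rceil}$. The memory is then $2^{(1-\delta)s}m^{O(1)}$ for some $\delta>0$, and the time is $(2^sm)^{O(1)}$. This contradicts Hypothesis R. ∎

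By (1), the bound for TWC₀ also holds for PHP. Theorem 1 attains (i) with $\gamma=1$, and the dynamic programs of [10] attain (ii) with $\gamma=1$.

The case $\gamma=0$ is also excluded by a published conjecture. Pilipczuk and Wrochna [14] conjecture that, for no computable $f$, a longest common subsequence of $k$ strings can be found in time $N^{f(k)}$ with memory $f(k)N^{O(1)}$. By their Theorem 2, this rules out 3-colouring a graph with a given path decomposition of width $z$ in time $2^{O(z)}N^{O(1)}$ with memory $2^{O(z^{2/3})}N^{O(1)}$.

That problem is a case of REACH$_T$ with $s=O(z+\log N)$ and $m,T=N^{O(1)}$. The vector stores a step number and the colours of the current bag, and each rule reads the step number and at most two colours. Our Theorem 2 with $\gamma=0$ would therefore give the excluded algorithm.

## 6. A time lower bound for problem HP

SETH implies that, for no $\delta'>0$, satisfiability of CNF formulas with $\nu$ variables and polynomially many clauses is decidable in time $O(2^{(1-\delta')\nu})$.

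**Theorem 4** Under SETH, there are no constants $\delta>0$ and $\kappa$ such that HP can be solved in time $O(n^{1/2-\delta}A+n^\kappa)$. This remains true with an extra factor polynomial in the bit length of the largest coefficient.

Proof. We may assume $\delta\le1/2$ and $\kappa\ge1$. Given a formula, set $\tau=\lfloor\nu/(4\kappa)\rfloor$ and $J=2^\tau$. Split its variables into groups of sizes $\tau$, $\tau$ and $\nu-2\tau$. Number the assignments to the first two groups by $X,Y\in\{0,\dots,J-1\}$.

*One program for each $X$.* The counter encodes $s=\nu-2\tau+2$ bits, initially zero. They are the third group and two flags $f$ and $f'$. The program has the following stages, followed by a final payment.

1. For each bit other than $f$, there is a stage that may set it to 1.
2. For each clause not satisfied by $X$, there are two stages. The first is *marked*: rule 0 is empty, and rule 1 changes $f$ from 0 to 1. In the second, one rule changes $f$ from 1 to 0. Its other rules change nothing and require $f=0$, together with either $f'=1$ or a true third-group literal of the clause.
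3. One stage has the empty rule and a rule that requires $f'=0$ and earns an extra reward 1.
4. For each bit, there is a stage that may reset it to 0.

Every run costs at least $-1$. Setting $f'=1$ gives a run of cost 0 that uses rule 0 at every marked stage. As in Lemma 2, we obtain $(Q,W)$-programs with common $Q=2^{o(\nu)}$ and $W=2^{s+o(\nu)}$. Let $G_X$ be the function given by Lemma 3.

If payment $i$ is the first payment of a marked stage, then in a run $y_{i+1}=0$ exactly when that stage uses rule 0. For each marked stage whose clause is not satisfied by $Y$, add to $G_X$ the non-negative term

$$S_i-S'_{i+1}=ZKy_{i+1}.$$

Call the result $G_{X,Y}$. By Lemma 3, it is negative only on runs of cost $-1$ for which all added terms vanish. Its minimum is thus $-K$ if $(X,Y)$ extends to a satisfying assignment, and 0 otherwise. In both cases the minimum is attained with $S_L=0$.

The term of $G_{X,Y}$ at checkpoint $t$ is $c_tU_t^2+\varphi_t(Y)U_t$, where $\varphi_t(Y)\in\{-1,0,1\}$. Nothing else depends on $Y$.

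*One half-product for all $X$ and $Y$.* Choose an integer $\Pi=WQ^{O(1)}$ such that, in every $G_X$, we have $\sum a_j\le\Pi$ and always $|U_t|\le\Pi/8$. List first $J-1$ variables with $a_j=\Pi$, and let $Y$ be the number of them equal to 1. Then list the variables of $G_0,\dots,G_{J-1}$ in blocks, keeping their linear terms $-\pi_jx_j$.

For a checkpoint $t$, let $U$ be the sum of $Y\Pi$, the final values $S_L$ of all earlier blocks, and $U_t$. This is a prefix sum of the $a_jx_j$ minus a constant. Define

$$\psi_z(U)=c_t(U-z\Pi)^2+\varphi_t(z)(U-z\Pi),\qquad z=0,\dots,J-1.$$

Insert new variables $x'_1,\dots,x'_{J-1}$ immediately after position $t$, with $a$-coefficients zero. As the term for this checkpoint, use

$$\psi_{J-1}(U)+\sum_{z=1}^{J-1}x'_z\big(\psi_{z-1}(U)-\psi_z(U)\big). \tag{3}$$

Each difference in (3) is affine in $U$ with positive slope, and this slope is the $b$-coefficient of $x'_z$.

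Suppose $U=Y\Pi+U_t$, and set $o=2(Y-z)+1$. The difference with index $z$ equals $c_t\Pi(2U_t+o\Pi)$ plus a term of absolute value at most $2|U_t|+|o|\Pi$. It therefore has the sign of $o$. The minimum of (3) selects exactly the indices $z>Y$ and telescopes to

$$\psi_Y(U)=c_tU_t^2+\varphi_t(Y)U_t.$$

At the end of each block, add another term of the form (3), with its own new variables, $\varphi=0$ and a large weight $\Omega$ in place of $c_t$. Its differences are monotone in $z$, so for every $U$ its minimum is $\Omega\min_z(U-z\Pi)^2$. Take $\Omega=2^{O(\nu)}$ greater than twice the largest absolute value of the rest of the objective.

These extra terms can all be made zero, so they vanish at an optimum. Since $|S_L|<\Pi$, induction over the blocks gives $S_L=0$ in each. Hence $U=Y\Pi+U_t$ at every checkpoint, and the overall minimum is

$$\min_Y\sum_X\min_xG_{X,Y}(x).$$

This is negative if and only if the formula is satisfiable.

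After expansion, the objective is a half-product plus a constant. A variable with $h_j<0$ can be fixed at 0 and removed. All coefficients have $O(\nu)$ bits, and

$$n\le2^{2\tau+o(\nu)},\qquad A\le2J\Pi=2^{\nu-\tau+o(\nu)}.$$

The assumed algorithm would decide satisfiability in time $2^{\nu-2\delta\tau+o(\nu)}+2^{\nu/2+o(\nu)}$, including the construction. This contradicts SETH. ∎

Unlike the memory bounds, Theorem 4 is not known to be tight: a factor $\sqrt n$ separates it from the $O(nA)$ algorithm. Its proof uses variables with $a_j=0$ in the middle of the order and does not apply to TWC₀.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, ACM Transactions on Algorithms 18 (2022).

[2] T. Badics and E. Boros, Minimization of half-products, Mathematics of Operations Research 23 (1998), 649-660.

[3] G. Barnes, J.F. Buss, W.L. Ruzzo and B. Schieber, A sublinear space, polynomial time algorithm for directed s-t connectivity, SIAM Journal on Computing 27 (1998), 1273-1282.

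[4] K. Bringmann, A near-linear pseudopolynomial time algorithm for Subset Sum, Proceedings of SODA 2017.

[5] K. Bringmann, A. Dürr and K. Węgrzycki, Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling, arXiv:2603.12999 (2026).

[6] K. Bringmann, D. Hermelin, T. Koana and D. Shabtay, Lawler-Moore speedups via additive combinatorics, arXiv:2604.13642 (2026).

[7] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman, Computing with a full memory: catalytic space, Proceedings of STOC 2014.

[8] P.J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan, 1983.

[9] E. Erel and J.B. Ghosh, FPTAS for half-products minimization with scheduling applications, Discrete Applied Mathematics 156 (2008), 3046-3056.

[10] A. Janiak, M.Y. Kovalyov, W. Kubiak and F. Werner, A FPTAS for minimizing positive half-product, extended abstract. See also European Journal of Operational Research 165 (2005), 416-422.

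[11] H. Kellerer and V. Strusevich, Fast approximation schemes for Boolean programming and scheduling problems related to positive convex half-product, European Journal of Operational Research 228 (2013), 24-32.

[12] D. Lokshtanov and J. Nederlof, Saving space by algebraization, Proceedings of STOC 2010.

[13] K. Mulmuley and P. Shah, A lower bound for the shortest path problem, Journal of Computer and System Sciences 63 (2001), 253-267.

[14] M. Pilipczuk and M. Wrochna, On space efficiency of algorithms working on structural decompositions of graphs, Proceedings of STACS 2016; full version arXiv:1509.05896.

[15] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992), 337-361.
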